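# The nearest-point proximal SP-iteration for multivalued mappings without the endpoint condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which convex functions $f$ the proximal SP-iteration for three multivalued nonexpansive mappings converges when common solutions exist but are not assumed to be endpoints. Suppose that the values are compact and convex, nearest points are selected, the relaxation parameters stay away from $0$ and $1$, and the proximal parameters are at least $\lambda>0$. In a Hilbert space of dimension at least three, convergence holds for all such data if and only if the resolvent satisfies $2\sqrt2\,\|J_\lambda x-p\|\le\|x-p\|$ for a minimizer $p$ and all $x$. In the same setting we find the exact worst-case asymptotic error for every $f$ that has a minimizer. In dimension at least two, all the sequences are bounded if and only if the conjugate of $f$ is finite everywhere.

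*2020 Mathematics Subject Classification:* 47H04, 47H09, 47J25.

*Keywords:* Proximal point algorithm, SP-iteration, multivalued mapping, endpoint condition, cofinite function.

## 1. Introduction

Let $H$ be a real Hilbert space and let $f:H\to(-\infty,\infty]$ be a proper, convex and lower semi-continuous function that attains its minimum. The proximal point algorithm of Martinet [7] and Rockafellar [12] approximates a minimizer by iterating the resolvents

$$J_\lambda x=\arg\min_{y\in H}\Big\{f(y)+\frac1{2\lambda}\|y-x\|^2\Big\},\qquad \lambda>0.$$

It has often been combined with fixed point iterations for multivalued mappings, for example in [5]. Aggarwal, Uddin, Pakkaranang, Wairojjana and Cholamjiak [1] combined it with the SP-iteration of [10]. For compact-valued nonexpansive mappings $T_1,T_2,T_3$, their scheme is

$$\begin{cases}
w_n=J_{\lambda_n}x_n,\\
z_n=(1-\gamma_n)w_n+\gamma_n r_n, & r_n\in T_1w_n,\\
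y_n=(1-\beta_n)z_n+\beta_n q_n, & q_n\in T_2z_n,\\
x_{n+1}=(1-\alpha_n)y_n+\alpha_n p_n, & p_n\in T_3y_n.
\end{cases}\tag{1.1}$$

Theorem 3.2 of [1] asserts weak convergence to a point of

$$\mathcal F=F(T_1)\cap F(T_2)\cap F(T_3)\cap\arg\min f$$

whenever this set is nonempty. Its proof uses the *endpoint condition*, namely $T_ip=\{p\}$ for $p\in\mathcal F$, which is not among the stated hypotheses.

Conditions of this kind are standard. Sastry and Babu [13] and Panyanak [8] use a known fixed point to make the selections. Song and Wang [15] impose the endpoint condition. Shahzad and Zegeye [14] replace it by nonexpansiveness of the mapping that sends $x$ to the points of $Tx$ nearest to $x$. Without such assumptions, nearest-point iterations are known to converge for generic nonexpansive mappings [2, 11]. Beyn and Rieger [4] proved convergence of a nearest-point method under a one-sided dissipativity condition.

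These results all restrict the mappings or require a known solution. The scheme (1.1) offers another possibility, since its proximal step pulls towards the solutions. **For which functions $f$ does this pull make the endpoint condition unnecessary?**

Some selection rule is needed. If each $T_i$ is constantly equal to a nondegenerate segment containing a minimizer, then, for every $f$, one can choose between its two ends so as to keep $\{x_n\}$ oscillating. We therefore select nearest points.

In this paper we answer the question as follows. The relaxation parameters lie in a compact subinterval of $(0,1)$, and $\lambda_n\ge\lambda>0$.

1. Let $\dim H\ge3$. The iteration converges for all mappings with compact convex values and $\mathcal F\ne\emptyset$, and all such parameters, exactly when
$$2\sqrt2\,\|J_\lambda x-p\|\le\|x-p\|\qquad(x\in H)$$
for some minimizer $p$. The convergence is then strong and linear (Theorem 3.6). No selection rule that commutes with isometries admits more functions (Proposition 3.8).
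2. In the same setting, the worst-case asymptotic error is given by an explicit formula for every $f$ (Theorem 3.5).
3. Let $\dim H\ge2$. All the sequences are bounded exactly when the conjugate $f^*$ is finite everywhere. The sufficiency holds for arbitrary compact values and arbitrary selections (Theorem 3.9).

The inequality in the first result forces the minimizer to be unique. So the endpoint condition can be dropped for all mappings only when $f$ alone already determines the solution, and even strong convexity is not enough. For $f=\frac12\|\cdot\|^2$ on $\mathbb R^3$ and $\lambda_n=1$, the iteration can stall on an open set of starting points. The third result also covers functions with many minimizers.

## 2. Preliminaries

Throughout, $C$ is a nonempty closed convex subset of $H$ containing $\operatorname{dom}f$. All counterexamples have $C=H$. We write $K(C)$ for the nonempty compact subsets of $C$, and $KC(C)$ for the convex ones among them. A mapping $T:C\to K(C)$ is *nonexpansive* if $\mathcal H(Tx,Ty)\le\|x-y\|$ for all $x,y\in C$, where $\mathcal H$ is the Pompeiu–Hausdorff metric. Its fixed point set is $F(T)=\{x:x\in Tx\}$.

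A sequence generated by (1.1) is a *nearest-point sequence* if $r_n,q_n,p_n$ are points of $T_1w_n,T_2z_n,T_3y_n$ nearest to $w_n,z_n,y_n$, respectively.

Let $\lambda>0$ and $0<b\le1$. The parameters are *$(\lambda,b)$-admissible* if $\lambda_n\ge\lambda$ for all $n$, and all $\alpha_n,\beta_n,\gamma_n$ lie in one compact subinterval of $(0,b)$. The case $b=1$ is the range required by the proof in [1], through its Lemma 2.5.

We put

$$\kappa(t)=(1-t/2)^{-1/2}\quad(0\le t\le1),\qquad \hat d=d/\|d\|\quad(d\ne0).$$

For $p\in\arg\min f$ and $L>1$, define

$$R(L)=\sup\big\{\|J_\lambda x-p\|:\ x\in H,\ \|x-p\|<L\|J_\lambda x-p\|\big\}\in[0,\infty],\tag{2.1}$$

where $\sup\emptyset=0$. Thus $R(L)=0$ if and only if $L\|J_\lambda x-p\|\le\|x-p\|$ for all $x$.

The conjugate of $f$ is $f^*(\eta)=\sup_x\{\langle\eta,x\rangle-f(x)\}$. The function $f$ is *cofinite* if $f^*$ is finite on all of $H$.

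**Lemma 2.1.** ([3]) *The following statements hold.*

(i) *$w=J_\lambda x$ if and only if $x-w\in\lambda\partial f(w)$. The mapping $J_\lambda$ is nonexpansive, and $F(J_\lambda)=\arg\min f$.*

(ii) *If $A$ is closed and convex, then $r\in A$ is the point of $A$ nearest to $v$ if and only if $\langle e-r,r-v\rangle\ge0$ for all $e\in A$.*

(iii) *The range of $\partial f$ is contained in $\operatorname{dom}f^*$. If $f$ is cofinite, then $f^*$ is continuous.*

**Lemma 2.2.** ([6]) *Let $g$ be proper, convex and lower semi-continuous, and let $\{\omega_n\}$ be an orbit of its resolvent with a fixed parameter $\lambda>0$. Then $g(\omega_n)\to\inf g$, also when $\inf g=-\infty$.*

**Lemma 2.3.** ([9]) *If $S:H\to H$ is nonexpansive and $\omega\in H$, then $S^n\omega/n$ converges in norm to the element of least norm in the closure of the range of $S-I$.*

In the proofs we translate so that the minimizer $p$ under consideration is $0$, and we subtract a constant so that $f(0)=0$. The subgradient inequality then gives

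$$\langle\xi,w\rangle\ge f(w)\ge0\qquad(\xi\in\partial f(w)).\tag{2.2}$$

## 3. Main results

We first estimate how far one nearest-point step can move away from a fixed point.

**Lemma 3.1.** *Let $T:C\to K(C)$ be nonexpansive, $p\in F(T)$, $v\in C$ and $t\in[0,1]$. Let $r$ be a point of $Tv$ nearest to $v$, and put $v^+=(1-t)v+tr$. Then*
$$\|v^+-p\|\le(1+2t)\|v-p\|.$$
*If $Tv$ is convex, then $\|v^+-p\|\le\kappa(t)\|v-p\|$.*

*Proof.* Let $p=0$ and $d=r-v$. Since $0\in T0$, there is $e\in Tv$ with $\|e\|\le\|v\|$. Hence $\|d\|\le\|e-v\|\le2\|v\|$, which proves the first bound.

If $Tv$ is convex, Lemma 2.1(ii) gives

$$\langle v,d\rangle+\|d\|^2=\langle r,d\rangle\le\langle e,d\rangle\le\|v\|\|d\|.$$

Therefore

$$\|v+td\|^2\le\|v\|^2+t\big(2\|v\|\|d\|-(2-t)\|d\|^2\big)\le\Big(1+\frac t{2-t}\Big)\|v\|^2=\kappa(t)^2\|v\|^2.\qquad\square$$

**Lemma 3.2.** *Let $T_1,T_2,T_3:C\to K(C)$ be nonexpansive and $p\in\mathcal F$. Let $\{x_n\}$ be a nearest-point sequence with $(\lambda,b)$-admissible parameters. Put $L=\kappa(b)^3$ if all values are convex, and $L=(1+2b)^3$ otherwise. Then there is $\rho\in(0,1)$ such that, for all $n$,*

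$$\|w_n-p\|\le\max\{R(L),\ \rho^{\,n-1}\|x_1-p\|\},\qquad \|x_{n+1}-p\|\le L\|w_n-p\|.$$

*Proof.* Let $p=0$. The relaxation parameters are bounded by a number smaller than $b$. Three applications of Lemma 3.1 therefore give $\rho\in(0,1)$, independent of $n$, with

$$\|x_{n+1}\|\le\rho L\|w_n\|.$$

Write $x_{n+1}=w_{n+1}+\lambda_{n+1}\xi$ with $\xi\in\partial f(w_{n+1})$, and put $x'=w_{n+1}+\lambda\xi$. Then $J_\lambda x'=w_{n+1}$. By (2.2) and $\lambda\le\lambda_{n+1}$, we have $\|x'\|\le\|x_{n+1}\|$.

If $\|w_{n+1}\|>R(L)$, then (2.1) forces $L\|w_{n+1}\|\le\|x'\|\le\rho L\|w_n\|$. Hence in every case

$$\|w_{n+1}\|\le\max\{R(L),\rho\|w_n\|\}.$$

Since $\|w_1\|\le\|x_1\|$, the result follows by induction. $\square$

The lower bounds use mappings whose nearest-point selection is a translation on a large open set.

**Lemma 3.3.** *For $d\ne0$, let $A_dv$ be the segment $[\,v+d,\ \|v\|\hat d\,]$, and let*

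$$\Omega_d=\{v\in H:\ \|d\|+\langle v,\hat d\rangle<\|v\|\}.$$

*Then $A_d:H\to KC(H)$ is nonexpansive and $F(A_d)=\{td:t\ge0\}$. For $v\in\Omega_d$, the point of $A_dv$ nearest to $v$ is $v+d$.*

*Proof.* Both ends of the segment are $1$-Lipschitz functions of $v$, so $A_d$ is nonexpansive.

Suppose that $v=(1-t)(v+d)+t\|v\|\hat d$ with $t\in[0,1]$. Then $t>0$, and solving for $v$ shows that it is a nonnegative multiple of $d$. Conversely, every such multiple satisfies $v=\|v\|\hat d\in A_dv$.

Finally, for $v\in\Omega_d$,

$$\big\langle\|v\|\hat d-(v+d),\,d\big\rangle=\|d\|\big(\|v\|-\langle v,\hat d\rangle-\|d\|\big)>0,$$

and Lemma 2.1(ii) applies. $\square$

For $0<b\le1$, define the acute angle $\theta(b)$ by

$$\cos^2\theta(b)=\frac{(4-3b)^2}{2(2-b)^3}.$$

It is the angle through which an extremal step in Lemma 3.1 turns. The logarithmic derivative of the right side is $-3b/((4-3b)(2-b))$, so $\theta$ increases from $0$ to $\theta(1)=\pi/4$. Since $\cos^2\theta(4/5)=20/27<3/4$, we have

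$$3\theta(b)>\pi/2\qquad(4/5\le b\le1).\tag{3.1}$$

**Lemma 3.4.** *Let $\dim H\ge3$ and $0<b\le1$. Suppose that $0<\|w\|\le\|x\|<\kappa(b)^3\|w\|$, and that the angle between $w$ and $x$ is at most $3\theta(b)$. Then there are $\alpha\in(0,b)$ and nonzero vectors $d_1,d_2,d_3$, with $\hat d_1\ne\hat d_2$, such that the points*
$$v_0=w,\qquad v_i=v_{i-1}+\alpha d_i\quad(i=1,2,3)$$
*satisfy $v_{i-1}\in\Omega_{d_i}$ and $v_3=x$.*

*Proof.* Write $\theta=\theta(b)$, $c=\cos\theta$, $u_0=\hat w$ and $u_3=\hat x$. Let $\phi$ be the angle between $u_0$ and $u_3$.

In a plane containing $u_0$ and $u_3$, turn $u_0$ through the angle $\theta$ towards $u_3$, and call the result $u_1$. The angle between $u_1$ and $u_3$ is $\psi=|\phi-\theta|\le2\theta$. Let $m$ be the unit vector along $u_1+u_3$, and let $e$ be a unit vector orthogonal to the plane. Put

$$u_2=\sigma m+\sqrt{1-\sigma^2}\,e,\qquad \sigma=\frac{c}{\cos(\psi/2)}\le1.$$

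Then $u_2$ is a unit vector, and $\langle u_{i-1},u_i\rangle=c$ for $i=1,2,3$.

Let $s=(\|x\|/\|w\|)^{1/3}\in[1,\kappa(b))$. Define $v_i=s^i\|w\|u_i$ and $D_i=v_i-v_{i-1}$. Then $v_0=w$, $v_3=x$, and

$$\|D_i\|=\ell(s)\|v_{i-1}\|,\qquad \langle v_{i-1},\hat D_i\rangle=h(s)\|v_{i-1}\|,$$

where

$$\ell(s)=\sqrt{s^2-2sc+1},\qquad h(s)=\frac{sc-1}{\ell(s)}.$$

Both functions are strictly increasing on $[1,\infty)$, because $\ell'=(s-c)/\ell$ and $h'=s(1-c^2)/\ell^3$. From $\kappa(b)^2=2/(2-b)$ and $\kappa(b)c=(4-3b)/(2-b)^2$ we obtain

$$\ell(\kappa(b))=\frac b{2-b},\qquad h(\kappa(b))=\frac{1-b}{2-b}.$$

Thus $\ell/b+h$ equals $1$ at $\kappa(b)$ and is smaller than $1$ at $s$. Choose $\alpha\in(0,b)$ with $\ell(s)/\alpha+h(s)<1$, and put $d_i=D_i/\alpha$. Then

$$\|d_i\|+\langle v_{i-1},\hat d_i\rangle=\big(\ell(s)/\alpha+h(s)\big)\|v_{i-1}\|<\|v_{i-1}\|,$$

that is, $v_{i-1}\in\Omega_{d_i}$.

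If $\hat d_1=\hat d_2$, then $\langle u_0,\hat d_1\rangle=h(s)=\langle u_1,\hat d_1\rangle$. This is impossible, since $\langle u_1-u_0,D_1\rangle=\|w\|(1+s)(1-c)>0$. $\square$

We can now compute the worst-case error. Call $f$ *radial about $p$* if $f(x)$ depends only on $\|x-p\|$.

**Theorem 3.5.** *Let $\dim H\ge3$, $p\in\arg\min f$, $\lambda>0$, $0<b\le1$ and $L=(1-b/2)^{-3/2}$. Assume that $b\ge4/5$, or that $f$ is radial about $p$.*

(i) *Suppose that $\|x-p\|<L\|J_\lambda x-p\|$. Then there are segment-valued nonexpansive mappings $T_1,T_2,T_3$ on $H$ with $\mathcal F=\{p\}$, and constant $(\lambda,b)$-admissible parameters with $\lambda_n=\lambda$, for which the nearest-point sequence starting at $x$ is constant. Moreover, there is a closed ball of positive radius about $x$, not containing $p$, with the following property. Every nearest-point sequence starting in this ball stays in it, and $\operatorname{dist}(w_n,T_1w_n)$ is a positive constant.*

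(ii) *We have*
$$\sup\ \limsup_{n\to\infty}\operatorname{dist}(w_n,\mathcal F)=R(L).$$
*The supremum is over all nonexpansive $T_1,T_2,T_3:H\to KC(H)$ with $p\in\mathcal F$, and all nearest-point sequences with $(\lambda,b)$-admissible parameters.*

*Proof.* (i) Let $p=0$ and $w=J_\lambda x$. Then $w\neq0$, and (2.2) gives $\langle x,w\rangle\ge\|w\|^2$. So $\|w\|\le\|x\|$, and the angle between $w$ and $x$ is less than $\pi/2$.

If $b\ge4/5$, this angle is less than $3\theta(b)$ by (3.1). If $f$ is radial, then $J_\lambda$ commutes with orthogonal transformations. In that case $w$ is a multiple of $x$, and the angle is $0$. So Lemma 3.4 applies in both cases.

Take $T_i=A_{d_i}$, $\alpha_n=\beta_n=\gamma_n=\alpha$ and $\lambda_n=\lambda$. Since $\hat d_1\ne\hat d_2$, Lemma 3.3 gives $\mathcal F=\{0\}$.

Choose $\varepsilon\in(0,\|x\|)$ such that, for each $i$, the closed ball of radius $\varepsilon$ about $v_{i-1}$ lies in the open set $\Omega_{d_i}$. Suppose that $\|x_n-x\|\le\varepsilon$. Then $w_n=w+a$ with $\|a\|\le\|x_n-x\|$, and Lemma 3.3 gives

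$$z_n=v_1+a,\qquad y_n=v_2+a,\qquad x_{n+1}=x+a,\qquad \operatorname{dist}(w_n,T_1w_n)=\|d_1\|.$$

This proves (i); in particular, $x_n=x$ implies $a=0$.

(ii) Lemma 3.2 shows that the supremum is at most $R(L)$. By (i), each number in the set in (2.1) is the constant value of $\operatorname{dist}(w_n,\mathcal F)$ for some admissible data. This gives the reverse inequality. $\square$

For example, if $f=\frac14\|\cdot\|^4$, then $x=(1+\lambda\|J_\lambda x\|^2)J_\lambda x$. For $b=1$, the worst-case error is therefore exactly $\big((2\sqrt2-1)/\lambda\big)^{1/2}$.

**Theorem 3.6.** *Let $\dim H\ge3$, $\lambda>0$, $4/5\le b\le1$ and $L=(1-b/2)^{-3/2}$, so that $L=2\sqrt2$ when $b=1$. Consider all nonexpansive $T_1,T_2,T_3:H\to KC(H)$ with $\mathcal F\ne\emptyset$, and all their nearest-point sequences with $(\lambda,b)$-admissible parameters. The following are equivalent.*

(a) *Every such sequence converges weakly to a point of $\mathcal F$.*

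(b) *Every such sequence satisfies $\operatorname{dist}(w_n,T_1w_n)\to0$.*

(c) *Every such sequence converges in norm, at a linear rate, to a point of $\mathcal F$.*

(d) *There is $p\in\arg\min f$ such that $L\|J_\lambda x-p\|\le\|x-p\|$ for all $x\in H$.*

*The implication (d)$\Rightarrow$(c) holds in every dimension, for every $b\in(0,1]$, and for mappings $C\to KC(C)$.*

*Proof.* Assume (d). Taking for $x$ any minimizer shows that $p$ is the only one. Hence $\mathcal F=\{p\}$ and $R(L)=0$, and Lemma 3.2 gives (c).

Clearly (c) implies (a). If $x_n\to p\in\mathcal F$, then

$$\operatorname{dist}(w_n,T_1w_n)\le2\|w_n-p\|\le2\|x_n-p\|\to0,$$

so (c) also implies (b).

If (d) fails, choose any minimizer $p$ and a point $x$ violating its inequality. The constant sequence of Theorem 3.5(i) contradicts both (a) and (b). $\square$

For strongly convex functions we obtain sharp thresholds for every $b$, with or without convexity of the values.

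**Corollary 3.7.** *Let $f-\frac\mu2\|\cdot\|^2$ be convex, where $\mu>0$. Let $T_1,T_2,T_3:C\to K(C)$ be nonexpansive with $\mathcal F\neq\emptyset$, and let $0<b\le1$. Every nearest-point sequence with $(\lambda,b)$-admissible parameters converges linearly in norm to the point of $\mathcal F$ in each of the following cases:*

(i) *the values are convex and $1+\lambda\mu\ge(1-b/2)^{-3/2}$;*

(ii) *$1+\lambda\mu\ge(1+2b)^3$.*

*If $\dim H\ge3$, neither bound can be lowered, even for $f=\frac\mu2\|\cdot\|^2$. For $b=1$, the two thresholds are $\lambda\mu\ge2\sqrt2-1$ and $\lambda\mu\ge26$.*

*Proof.* Let the minimizer be $0$. Strong convexity gives $\langle\xi,w\rangle\ge\mu\|w\|^2$ for $\xi\in\partial f(w)$. Hence $(1+\lambda\mu)\|J_\lambda x\|\le\|x\|$, and Lemma 3.2 proves convergence.

Now let $f=\frac\mu2\|\cdot\|^2$, so that $J_\lambda x=x/(1+\lambda\mu)$. The sharpness of (i) follows from the radial case of Theorem 3.5(i).

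Suppose that the inequality in (ii) fails, and put $s=(1+\lambda\mu)^{1/3}\in(1,1+2b)$. Choose $\alpha\in(0,b)$ with $\tau=(s-1)/\alpha<2$. Fix $w\ne0$, put $v_i=s^iw$, and define

$$T_iv=\{-v,\ (2+\tau)v_{i-1}-v\},\qquad i=1,2,3.$$

These mappings are nonexpansive, and $\mathcal F=\{0\}$. The unique point of $T_iv_{i-1}$ nearest to $v_{i-1}$ is $(1+\tau)v_{i-1}$. So the step with parameter $\alpha$ sends $v_{i-1}$ to $v_i$. Since $J_\lambda v_3=v_0$, the sequence starting at $v_3\neq0$ with $\lambda_n=\lambda$ is constant. $\square$

A *selection rule* assigns a point $\pi(v,A)\in A$ to each $v\in H$ and $A\in KC(H)$. It is used in (1.1) by taking $r_n=\pi(w_n,T_1w_n)$, and similarly for $q_n$ and $p_n$. Call the rule *symmetric* if $\pi(Uv,UA)=U\pi(v,A)$ for every surjective isometry $U$ of $H$. The nearest point and the Chebyshev centre are examples.

**Proposition 3.8.** *In the setting of Theorem 3.6, replace the nearest-point rule by any symmetric rule. Then (a) still implies (d).*

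*Proof.* Suppose that (d) fails. Take $p=0$ and $x,w,\alpha,v_i,d_i$ as in the proof of Theorem 3.5. Put

$$a_i=v_{i-1}+d_i,\qquad e_i=\langle a_i,\hat d_i\rangle\hat d_i.$$

The number $\langle a_i,\hat d_i\rangle=\|d_i\|+\langle v_{i-1},\hat d_i\rangle$ exceeds $-\|v_{i-1}\|$. It is less than $\|v_{i-1}\|$ because $v_{i-1}\in\Omega_{d_i}$. Hence $\|e_i\|<\|v_{i-1}\|$, and

$$T_iv=\frac{\|v\|}{\|v_{i-1}\|}\,e_i+[\,0,\ 2(a_i-e_i)\,]$$

defines a nonexpansive mapping with $0\in T_i0$.

The segment $T_iv_{i-1}$ has midpoint $a_i$ and is orthogonal to $a_i-v_{i-1}=d_i$. If it is not a single point, reflection in its perpendicular bisecting hyperplane fixes $v_{i-1}$ and reverses the segment. Therefore every symmetric rule selects $a_i$, and the sequence starting at $x$ is constant.

If $x\in\mathcal F$, then $w=x\in T_1w$. This contradicts $\operatorname{dist}(w,T_1w)=\|d_1\|>0$. $\square$

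We turn to boundedness, which has a much weaker criterion.

**Theorem 3.9.** (i) *Let $f$ be cofinite, and let $T_1,T_2,T_3:C\to K(C)$ be nonexpansive with $\mathcal F\neq\emptyset$. Then every sequence (1.1) with $(\lambda,1)$-admissible parameters is bounded, whatever the selections.*

(ii) *Let $\dim H\ge2$, and suppose that $f$ is not cofinite. Given $\lambda>0$ and $\alpha\in(0,1)$, there are segment-valued nonexpansive mappings on $H$ with $\mathcal F\ne\emptyset$, and a nearest-point sequence with $\lambda_n=\lambda$ and $\alpha_n=\beta_n=\gamma_n=\alpha$, such that $\|x_n\|\to\infty$.*

*Proof.* (i) Let $0\in\mathcal F$, and let $b_0<1$ bound the relaxation parameters. The set $Q=T_10\cup T_20\cup T_30$ is compact. Put $D=\max_{q\in Q}\|q\|$.

Consider any of the three steps $v^+=(1-t)v+tr$, where $r\in T_iv$. Write $r=e+q$ with $q\in T_i0$ and $\|e\|\le\|v\|$. With $\tilde v=(1-t)v+te$, we have

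$$v^+=\tilde v+tq,\qquad \|\tilde v\|^2\le\|v\|^2-t(1-t)\|v-e\|^2\le\|v\|^2-(1-b_0)\|\tilde v-v\|^2.\tag{3.2}$$

In particular, $\|v^+\|\le\|v\|+D$. It is therefore enough to prove that $\{w_n\}$ is bounded.

Suppose that it is not. Then there are infinitely many $n$ with $\|w_n\|\le m_n:=\|w_{n+1}\|$, along which $m_n\to\infty$. All limits below are taken along these indices. By (2.2),

$$\|x_{n+1}\|\ge m_n+\lambda\frac{f(w_{n+1})}{m_n},\qquad \|x_{n+1}-w_{n+1}\|^2\le\|x_{n+1}\|^2-m_n^2.\tag{3.3}$$

Consequently,

$$m_n\le\|x_{n+1}\|\le\|y_n\|+D\le\|z_n\|+2D\le\|w_n\|+3D\le m_n+3D.\tag{3.4}$$

It follows that $f(w_{n+1})\le3Dm_n/\lambda$. For every $\eta\in H$, the Fenchel inequality now gives

$$\limsup\Big\langle\eta,\frac{w_{n+1}}{m_n}\Big\rangle\le\limsup\frac{f^*(\eta)+f(w_{n+1})}{m_n}\le\frac{3D}\lambda.$$

Applying this to all real multiples of $\eta$, we conclude that $w_{n+1}/m_n\rightharpoonup0$.

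By (3.4), the points $w_n,z_n,y_n,x_{n+1}$ all have norm $m_n+O(1)$. By (3.2), so do the three corresponding points $\tilde v$. The quadratic estimates in (3.2) and (3.3) then show that all these points lie within $O(\sqrt{m_n})$ of $w_{n+1}$. Hence $v^+/\|v^+\|\rightharpoonup0$ for each of the three steps.

A weakly null sequence tends to zero uniformly on the compact set $Q$. Therefore

$$\|v^+\|=\Big\langle\tilde v+tq,\frac{v^+}{\|v^+\|}\Big\rangle\le\|v\|+o(1).$$

Thus $\|x_{n+1}\|\le m_n+o(1)$, and (3.3) gives $f(w_{n+1})/m_n\to0$.

On the other hand, $f^*$ is continuous, so it is bounded by some $M$ on a closed ball of radius $\varepsilon>0$ about $0$. Hence $f(w)\ge\varepsilon\|w\|-M$ for all $w$. This is a contradiction.

(ii) Let $0\in\arg\min f$. Choose $\xi\notin\operatorname{dom}f^*$. If $\operatorname{dom}f^*$ is not dense, choose $\xi$ outside its closure. The function $g=f-\langle\xi,\cdot\rangle$ is unbounded below, and its resolvent is

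$$S\omega=J_\lambda(\omega+\lambda\xi).$$

Put $\omega_n=S^n0$. By Lemma 2.2, $g(\omega_n)\to-\infty$. Since $g\ge-\|\xi\|\|\cdot\|$, we have $\|\omega_n\|\to\infty$.

We claim that $\{\hat\omega_n\}$ has at most one cluster point in norm.

Suppose first that $\operatorname{dom}f^*$ is dense. For $\eta\in\operatorname{dom}f^*$ and large $n$,

$$\langle\eta-\xi,\omega_n\rangle\le f^*(\eta)+g(\omega_n)\le f^*(\eta).$$

A cluster point $u$ would be a unit vector with $\langle\eta-\xi,u\rangle\le0$ on a dense set of $\eta$. So there is none.

Suppose next that $\operatorname{dom}f^*$ is not dense. By Lemma 2.1, the range of $S-I$ lies in $\lambda(\xi-\operatorname{dom}f^*)$, which has positive distance from $0$. By Lemma 2.3, $\omega_n/n$ has a nonzero limit, so $\{\hat\omega_n\}$ converges. This proves the claim.

Let $u$ be the cluster point if there is one, and any unit vector otherwise. Two half-lines do not cover $H$. We can therefore choose $d$ such that neither of the vectors

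$$d_1=d_2=d,\qquad d_3=\lambda\xi/\alpha-2d$$

is a nonnegative multiple of $u$. Then $\limsup_n\langle\hat\omega_n,\hat d_i\rangle<1$, and so

$$\|\omega_n\|-\langle\omega_n,\hat d_i\rangle\to\infty\qquad(i=1,2,3).$$

Hence there is $N\ge1$ such that, for all $n\ge N$,

$$\omega_n\in\Omega_{d_1},\qquad \omega_n+\alpha d_1\in\Omega_{d_2},\qquad \omega_n+\alpha(d_1+d_2)\in\Omega_{d_3}.$$

Take $T_i=A_{d_i}$, so that $0\in\mathcal F$, and start from $x_1=\omega_{N-1}+\lambda\xi$. We have $\alpha(d_1+d_2+d_3)=\lambda\xi$. Lemma 3.3 and induction therefore give

$$w_n=\omega_{N+n-1},\qquad x_{n+1}=w_n+\lambda\xi.$$

Thus $\|x_n\|\to\infty$. $\square$

**Remark 3.10.** In infinite dimensions, cofiniteness is strictly weaker than the growth condition $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. That condition is equivalent to boundedness of $f^*$ on bounded sets [3]. The function on $\ell^2$ whose conjugate is $\sum_k\eta_k^{2k}$ is cofinite and has a minimizer, but does not satisfy it. Compactness of the values is what allows the proof of Theorem 3.9(i) to cover such functions.

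**Remark 3.11.** Some restriction on the dimension is needed in Theorem 3.6. On the real line, the point of $Tv$ nearest to $v$ is the median of $\min Tv$, $v$ and $\max Tv$ when $Tv$ is an interval. This is a single-valued nonexpansive mapping with the same fixed points as $T$, so the iteration converges for every $f$.

Lemma 3.2 remains a sufficient criterion in the following cases, but we have not determined the exact criterion:

- $\dim H=2$;
- $b<4/5$ with $f$ not radial;
- nonconvex values with a general $f$;
- the single-mapping scheme $T_1=T_2=T_3$ of [1, Corollary 3.3].
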